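# A Least-Norm Proof That Optimal Oblivious Routing Can Be Automorphism-Invariant

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chitavisutthivong, So-In, and Supittayapornpong proved that their linear program for oblivious routing has an optimal solution fixed by every automorphism of the network. Their proof averages over the automorphism group. This paper gives a short, self-contained proof for every finite network with positive link capacities in which all commodities can be routed. We take the optimal solution of least Euclidean norm and compare it with one relabeled copy. The proof uses no duality, no sum over automorphisms, and no group structure. The selected routing is also loop-free, a property that averaging can destroy. A second least-squares argument shows that the linear program solves the original robust problem. The least-norm principle is classical: we simplify the existing routing proofs by applying it, and we do not improve on the principle itself.**

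## I. Introduction

Oblivious routing fixes how traffic is split before the demands are known. When each node has a limit on what it sends and receives, a linear program finds the routing of least worst-case congestion [4], [5]. For a datacenter this program is very large, but the topology is often highly symmetric.

The work in [1] exploits this symmetry in two steps. Its Theorem 1 converts the robust routing problem into a linear program. Its Theorem 2, the main result, states that some optimal solution of this program is automorphism-invariant. One variable per orbit is therefore enough.

The routing proofs known to us rely on averaging. The work in [1], following [2], verifies that a relabeled optimum is feasible and averages all relabelings. It then verifies the constraints again and derives invariance from the group law. Flow conservation is deferred to [2] on both occasions. The recent work in [3, Lemma 3] gives the shortest version we know, which averages the routing variables of a torus network. The same method applies to general linear programs [6, Corollary 14] and semidefinite programs [7]. This raises a question: *Can we select an optimal routing that is already invariant, so that nothing has to be averaged?*

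A standard idea from convex optimization supplies the answer. An invariant, strictly convex problem has at most one minimizer, which must then be invariant; see, for example, [8]. The closest earlier work is [9, Section 2.3], which notes that the least-norm optimum of a linear program is unique and permutation-equivariant. A related distance argument appears in [6, Lemma 32]. We borrow this idea and prove everything that we use.

This paper makes three contributions, under the assumptions of Section II.

- We prove Theorem 2 of [1] in full, including the existence of an optimum, flow conservation, and the invariance of the auxiliary variables.
- We prove Theorem 1 of [1] without invoking a duality theorem, so the whole passage from the robust problem to an invariant optimum is self-contained.
- We show that the selected routing is loop-free, and that averaging a loop-free optimum can create a loop.

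Section II fixes the model, and Section III derives the linear program. Section IV proves the main theorem, using only the definition of that program. Section V treats loops. Section VI compares the proofs, and Section VII concludes.

## II. System Model

We use the model and notation of [1]. The Euclidean norm is written $\|\cdot\|$.

### A. Network model

The finite node set $\mathcal N$ is partitioned into routing-capable nodes $\mathcal S$ and routing-incapable nodes $\mathcal P$. The set $\mathcal L\subseteq\mathcal N^2$ of directed links is nonempty, and link $(i,j)$ has capacity $C_{ij}>0$. In [1], links come in opposite pairs of equal capacity. Our proofs do not need this.

### B. Traffic model

Each node $n$ has a capacity $H_n\ge 0$. Let $\mathcal H=\{n:H_n>0\}$, and let $\mathcal C=\{(u,v)\in\mathcal H^2:u\ne v\}$ be the set of commodities. The traffic set $\mathcal T$ consists of all $t\in\mathbb R_+^{\mathcal C}$ with

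$$
\sum_{v\in\mathcal H\setminus\{n\}}t^{nv}\le H_n,\qquad \sum_{u\in\mathcal H\setminus\{n\}}t^{un}\le H_n,\qquad \forall n\in\mathcal H. \tag{1}
$$

### C. Routing model

The variable $f^{uv}_{ij}$ is the share of commodity $(u,v)$ carried by link $(i,j)$. The set $\mathcal F$ consists of all $f\in\mathbb R_+^{\mathcal C\times\mathcal L}$ such that, for every commodity $(u,v)$,

$$
\sum_{j:(i,j)\in\mathcal L}f^{uv}_{ij}-\sum_{j:(j,i)\in\mathcal L}f^{uv}_{ji}=\mathbb I[i=u]-\mathbb I[i=v],\qquad\forall i\in\mathcal N, \tag{2a}
$$

$$
f^{uv}_{ij}=0\quad\text{whenever } j\in\mathcal P\setminus\{v\},\ \ j=u,\ \text{ or }\ i=v. \tag{2b}
$$

Here $\mathbb I$ is the indicator function. We assume throughout that all commodities can be routed, that is, $\mathcal F\ne\emptyset$. This is implicit in [1], since otherwise no solution exists.

### D. Oblivious routing formulation

The robust problem minimizes the worst-case congestion:

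$$
\min_{f\in\mathcal F}\rho(f),\qquad \rho(f)=\max_{(i,j)\in\mathcal L,\ t\in\mathcal T}\ \sum_{(u,v)\in\mathcal C}\frac{t^{uv}f^{uv}_{ij}}{C_{ij}}. \tag{3}
$$

## III. Linear Formulation

The linear program numbered (7) in [1] has variables $x=(\eta,\beta,\gamma,f)$ and reads

$$
\text{Minimize }\eta\quad\text{over}\quad \eta\in\mathbb R,\quad \beta,\gamma\in\mathbb R_+^{\mathcal H\times\mathcal L},\quad f\in\mathcal F, \tag{4}
$$

subject to

$$
\sum_{u\in\mathcal H}H_u\,(\beta^u_{ij}+\gamma^u_{ij})\le\eta,\qquad\forall (i,j)\in\mathcal L, \tag{4a}
$$

$$
f^{uv}_{ij}/C_{ij}\le\beta^u_{ij}+\gamma^v_{ij},\qquad\forall (u,v)\in\mathcal C,\ \forall (i,j)\in\mathcal L. \tag{4b}
$$

Its relation to (3) rests on the classical duality for the transportation problem. We prove that duality directly, by the nearest-point method familiar from proofs of Farkas' lemma and the minimax theorem [10]. Unmarked sums in this section run over $(u,v)\in\mathcal C$.

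**Lemma 1.** *Let $w\in\mathbb R^{\mathcal C}$ and $\eta\in\mathbb R$, and put*

$$
K=\Big\{(b,c)\in\mathbb R_+^{\mathcal H}\times\mathbb R_+^{\mathcal H}:\ \sum_{n\in\mathcal H}H_n(b^n+c^n)\le\eta\Big\}.
$$

*Then $\sum t^{uv}w^{uv}\le\eta$ for all $t\in\mathcal T$ if and only if some $(b,c)\in K$ has $w^{uv}\le b^u+c^v$ for all $(u,v)\in\mathcal C$.*

*Proof:* Given such a pair, (1) yields $\sum t^{uv}w^{uv}\le\sum t^{uv}(b^u+c^v)\le\eta$.

Conversely, suppose the bound holds on $\mathcal T$. Taking $t=0$ gives $\eta\ge0$, so the compact convex set $K$ is nonempty. Choose $(b,c)\in K$ minimizing the differentiable function $\|s\|^2$, where

$$
s^{uv}=\max\{0,\ w^{uv}-b^u-c^v\}.
$$

We must show that $s=0$. If not, let $t$ be the largest positive multiple of $s$ in $\mathcal T$. Some inequality in (1) is then tight, at a node $n$. Define $(\bar b,\bar c)\in K$ by $\bar b^n=\eta/H_n$ if it is the first inequality, or by $\bar c^n=\eta/H_n$ if it is the second, with all other entries zero. Then

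$$
\eta=\sum t^{uv}(\bar b^u+\bar c^v)\ \le\ \sum t^{uv}(b^u+c^v)\ <\ \sum t^{uv}w^{uv}.
$$

The equality follows from tightness. The first inequality holds because the derivative of $\|s\|^2$ from $(b,c)$ toward $(\bar b,\bar c)$, namely $2\sum s^{uv}(b^u+c^v-\bar b^u-\bar c^v)$, is nonnegative. The second holds because $t\neq0$ and $b^u+c^v<w^{uv}$ wherever $t^{uv}>0$. This contradicts the bound on $\mathcal T$. ■

**Theorem 1** ([1, Theorem 1])**.** *Under the assumptions of Section II, problems (3) and (4) have the same optimal value and the same optimal shares $f$.*

*Proof:* Fix $f\in\mathcal F$ and apply Lemma 1 to each link $(i,j)$ with $w^{uv}=f^{uv}_{ij}/C_{ij}$. It shows that $\rho(f)\le\eta$ exactly when $(\eta,\beta,\gamma,f)$ is feasible for some $\beta,\gamma$. ■

Theorem 1 explains why an optimum of (4) is an optimal oblivious routing. Neither it nor Lemma 1 is used in the next proof.

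## IV. Scalable Linear Formulation

### A. Network automorphisms

**Definition 1** ([1])**.** *An automorphism is a permutation $\phi$ of $\mathcal N$ that maps links to links and preserves link capacities, node types, and node capacities. The set of automorphisms is denoted by $\Phi$.*

An injection of a finite set into itself is a bijection. Hence each $\phi\in\Phi$ permutes each of $\mathcal P$, $\mathcal H$, $\mathcal C$, and $\mathcal L$.

### B. Automorphism-invariant optimal solution

**Theorem 2** ([1, Theorem 2])**.** *Under the assumptions of Section II, the linear program (4) has an optimal solution $\hat x=(\hat\eta,\hat\beta,\hat\gamma,\hat f)$ such that, for every $\phi\in\Phi$ and all indices,*

$$
\hat f^{uv}_{ij}=\hat f^{\phi(u)\phi(v)}_{\phi(i)\phi(j)},\qquad
\hat\beta^{u}_{ij}=\hat\beta^{\phi(u)}_{\phi(i)\phi(j)},\qquad
\hat\gamma^{u}_{ij}=\hat\gamma^{\phi(u)}_{\phi(i)\phi(j)}. \tag{5}
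$$

*Proof:* The feasible set is closed and convex. It is nonempty: take any $f\in\mathcal F$, then $\beta,\gamma$ large, then $\eta$ large. All its coordinates are nonnegative, and an upper bound on $\eta$ bounds $\beta,\gamma$ by (4a) and then $f$ by (4b). The optimal solutions therefore form a nonempty compact convex set. **Let $\hat x$ be an optimal solution of least norm.**

Fix $\phi\in\Phi$. Let $y$ have first coordinate $\hat\eta$ and remaining coordinates given by the right-hand sides of (5). This rearranges the coordinates of $\hat x$, so $y\ge0$ and $\|y\|=\|\hat x\|$. Each constraint on $y$ is the same constraint on $\hat x$ with $\phi$ applied to its indices:

- for (2a), because $\phi$ is injective and maps the out- and in-neighbors of $i$ onto those of $\phi(i)$;
- for (2b), because $\phi$ is injective and permutes $\mathcal P$;
- for (4a), because $\phi$ permutes $\mathcal H$ and $H_u=H_{\phi(u)}$;
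- for (4b), because $C_{ij}=C_{\phi(i)\phi(j)}$.

Thus $y$ is optimal, and so is the midpoint of $\hat x$ and $y$. The choice of $\hat x$ and the parallelogram law give

$$
\|\hat x\|^2\ \le\ \Big\|\frac{\hat x+y}{2}\Big\|^2=\|\hat x\|^2-\frac14\|\hat x-y\|^2 .
$$

Hence $y=\hat x$, which is (5). ■

By Theorem 2, adding the equalities (5) to (4) leaves the optimal value unchanged. All variables in an orbit can thus be replaced by one variable, which is the basis of the scalable program in [1].

## V. Loop-Free Forwarding Rules

In [1], node $i$ forwards commodity $(u,v)$ to its neighbors $j$ in proportion to $f^{uv}_{ij}$. We call $f$ *loop-free* if no commodity has positive share on every link of a directed cycle. It is known that strictly increasing flow costs exclude such cycles; see, for example, [11, Theorem 3]. The norm has the same effect here.

**Corollary 1.** *The invariant optimal solution selected in the proof of Theorem 2 is loop-free.*

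*Proof:* Otherwise, subtract a small $\varepsilon>0$ from one commodity's shares around a cycle on which they are positive. All constraints still hold, $\hat\eta$ is unchanged, and the norm decreases. This contradicts the choice of $\hat x$. ■

Averaging does not guarantee this, even from a loop-free starting point. Take four routing-capable nodes $u,v,a,b$ with $H_u=H_v=1$ and $H_a=H_b=0$. Join the pairs $ua$, $ub$, $ab$ with capacity 1 and the pairs $av$, $bv$ with capacity 2, in both directions. The only nontrivial automorphism exchanges $a$ and $b$.

Every routing has $\rho\ge1/2$, since the total capacity leaving $u$ is 2. Set

$$
f^{uv}_{ua}=f^{uv}_{ub}=f^{uv}_{ab}=\tfrac12,\qquad f^{uv}_{bv}=1,
$$

let the other shares of $(u,v)$ be zero, and put $f^{vu}_{ij}=f^{uv}_{ji}$. The two commodities use disjoint directed links, so $\rho(f)=1/2$. This routing is optimal and loop-free. Its average over $\Phi$ gives commodity $(u,v)$ a share of $1/4$ on both $(a,b)$ and $(b,a)$, which is a loop.

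## VI. Evaluation

Table I compares the ingredients of the proofs.

**TABLE I. Three proofs of the existence of an invariant optimum**

| | Proof in [1] | Proof in [3] | This paper |
|---|---|---|---|
| Variables treated | $f,\beta,\gamma$ | $f$, on a torus | $f,\beta,\gamma$ |
| Existence of an optimum | via Theorem 1 | taken as given | compactness |
| Feasibility | checked twice, partly deferred to [2] | closure stated, then convexity | checked once, then convexity |
| Solutions combined | one per automorphism | one per automorphism | two |
| Group law of $\Phi$ | needed | needed | not needed |
| Second objective | none | none | the norm |
| Loop-freeness obtained | no | no | yes |

Relative to [1], our proof removes the dependence on duality, the averaged solution, the second verification of the constraints, and the reindexing over the group. The saving relative to [3] is smaller, because that proof already uses convexity to avoid a second verification. There, a tie-breaking rule and one identity replace the average and the proof of its invariance.

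The simplification has a limit. Our proof of Theorem 2 is the general least-norm argument of [8], [9], carried out for (4) with its hypotheses verified. We have not found an argument simpler than that general one.

## VII. Conclusion

In a finite network with positive link capacities and routable commodities, the least-norm optimum of the routing program of [1] is automorphism-invariant and loop-free. Its invariance follows from one relabeling and one midpoint. A least-squares argument also proves the equivalence with the robust problem, so both theorems of [1] follow from compactness and elementary calculation.

## References

[1] K. Chitavisutthivong, C. So-In, and S. Supittayapornpong, "Designing optimal compact oblivious routing for datacenter networks in polynomial time," in *Proc. IEEE INFOCOM*, 2023.

[2] S. Supittayapornpong, P. Namyar, M. Zhang, M. Yu, and R. Govindan, "Optimal oblivious routing for structured networks," in *Proc. IEEE INFOCOM*, 2022, pp. 1988–1997.

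[3] R. V. Ramakanth and E. Modiano, "Optimal oblivious load-balancing for sparse traffic in large-scale satellite networks," arXiv:2601.02537, 2026.

[4] B. Towles, W. J. Dally, and S. Boyd, "Throughput-centric routing algorithm design," in *Proc. ACM SPAA*, 2003.

[5] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Traffic-oblivious routing in the hose model," *IEEE/ACM Transactions on Networking*, vol. 19, no. 3, pp. 774–787, 2011.

[6] R. Bödi, K. Herr, and M. Joswig, "Algorithms for highly symmetric linear and integer programs," arXiv:1012.4941, 2010.

[7] K. Gatermann and P. A. Parrilo, "Symmetry groups, semidefinite programs, and sums of squares," arXiv:math/0211450, 2002.

[8] P. Orbanz, "Global optimality under amenable symmetry constraints," arXiv:2402.07613, 2024.

[9] Z. Chen, J. Liu, X. Wang, J. Lu, and W. Yin, "On representing linear programs by graph neural networks," arXiv:2209.12288, 2022.

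[10] J. von Neumann and O. Morgenstern, *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

[11] A. Ghavidel, P. Namyar, N. Matni, W. Willinger, and R. Govindan, "Near-optimal online traffic engineering," arXiv:2605.16187, 2026.
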